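\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\Z{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}

\begin{document}

\title{\bf Uniform Plane Sum Optimization is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform optimization over the line sums of $(0,1)$-matrices, and over the degree sequences of
graphs with a given number of edges, can be done in polynomial time. We prove that both problems
become NP-hard one dimension higher: for three-way arrays with a single function in each
direction, and for $3$-uniform hypergraphs with the same function at every vertex. In fact, every
rational polytope is affinely isomorphic to a face of one of the polytopes underlying each of
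these two problems.

\vskip.2cm
\noindent{\bf Keywords:} plane sum, line sum, degree sequence, hypergraph, degree enumerator, universality

\vskip.2cm
\noindent{\bf MSC:} 05C, 52B, 68Q, 90C
\end{abstract}

\section{Introduction}

We write $[n]$ for $\{1,\dots,n\}$, and view an $n_1\times n_2\times n_3$ array $A$ as a stack of
$n_1\times n_2$ matrices $A^1,\dots,A^{n_3}$, its {\em layers}. Its {\em plane sums} are the
{\em row sums} $r_i(A):=\sum_{j,l}A^l_{i,j}$, the {\em column sums} $c_j(A):=\sum_{i,l}A^l_{i,j}$,
and the {\em layer sums} $s_l(A):=\sum_{i,j}A^l_{i,j}$. A {\em $k$-graph} is a set of $k$-element
subsets of a vertex set. This article is about the next two problems. In both, the functions are
integer valued and are given by tables of their values at all possible sums or degrees.

\vskip.2cm\noindent{\bf Uniform Plane Sum Optimization.} Given $n_1,n_2,n_3$ and functions
$f,g,h$, minimize
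$$\sum_{i=1}^{n_1}f(r_i(A))+\sum_{j=1}^{n_2}g(c_j(A))+\sum_{l=1}^{n_3}h(s_l(A))
\quad\mbox{over}\quad A\in\{0,1\}^{n_1\times n_2\times n_3}\ .$$

\noindent{\bf Uniform Degree Sequence Optimization.} Given $N,m$ and a function $f$, minimize
$\sum_{v=1}^N f(d_v(H))$ over the $k$-graphs $H$ on $[N]$ with $m$ edges, where $d_v(H)$ is the degree of $v$.

\vskip.2cm
To illustrate, let $f(x)=(x-1)^2(x-4)^2$, $g(x)=(x-2)^2(x-3)^2$, and $h(x)=(x-1)^2(x-3)^2$.
The $2\times2\times3$ array below has plane sums $(4,1)$, $(3,2)$, $(3,1,1)$, and so attains the optimum $0$,
$$A^1=\begin{pmatrix}1&1\\1&0\end{pmatrix}\ ,\quad A^2=\begin{pmatrix}1&0\\0&0\end{pmatrix}\ ,\quad
A^3=\begin{pmatrix}0&1\\0&0\end{pmatrix}\ .$$

With one layer and $h=0$, the first problem is the uniform line sum problem, which Kouteck\'y and
Onn \cite{KO} solved in polynomial time. With $k=2$, the second was solved in polynomial time by
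Deza, Levin, Meesum and Onn \cite{DLMO}. Onn \cite{OnnH} recently showed that matrices and graphs
become hard once every line or vertex has its own function. So in dimension two, uniformity turns a
hard problem into an easy one. We show that this stops in dimension three.

\begin{theorem}\label{arrays}
Uniform plane sum optimization is NP-hard.
\end{theorem}

\begin{theorem}\label{hypergraphs}
Uniform degree sequence optimization is NP-hard for every fixed $k\geq3$. For every fixed $k\geq4$
it is also NP-hard when the number of edges is not prescribed.
\end{theorem}

Both follow from a geometric statement. Following \cite{OnnE}, the {\em enumerator} of a $k$-graph is the
vector which records, for each possible degree, the number of vertices having it. Likewise, the
enumerator of an array records, for each direction and each possible sum, the number of planes
having that sum. Let $\cA_{n_1,n_2,n_3}$, $\cH^k_N$ and $\cH^k_{N,m}$ be the convex hulls of the
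enumerators of the $n_1\times n_2\times n_3$ $(0,1)$-arrays, of the $k$-graphs on $[N]$, and of those
with $m$ edges. The uniform problems amount to linear optimization over these polytopes.

A {\em system} consists of a matrix $B\in\{0,1\}^{\mu\times q}$ with no zero column and a vector
$b\in\Z_+^\mu$. Its {\em size} is $\nu:=\mu+q+\sum_ib_i$, and its polytope is
$P(B,b):={\rm conv}\{z\in\Z_+^q:Bz=b\}$.

\begin{theorem}\label{universal}
Fix one of the following families: the polytopes $\cA_{n,n,L}$; the polytopes $\cH^k_{N,m}$ for some
$k\geq3$; or the polytopes $\cH^k_N$ for some $k\geq4$. Given a system $(B,b)$ of size $\nu$, one can
compute in time polynomial in $\nu$ the parameters, in unary, of a polytope $\mathcal E$ in the family,
and an affine function $\phi$ which is nonnegative on $\mathcal E$, such that the possibly empty face
$\{e\in\mathcal E:\phi(e)=0\}$ is affinely isomorphic to $P(B,b)$. The coefficients of $\phi$ are
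integers of $O(\log^2\nu)$ bits.
\end{theorem}

If $b$ is the all-ones vector, then deciding whether $P(B,b)\neq\emptyset$ is the NP-complete exact cover
problem \cite{GJ}, and the answer is positive exactly when the minimum of $\phi$ is $0$. Thus
Theorems \ref{arrays} and \ref{hypergraphs} follow from Theorem \ref{universal}. So does the next
statement, which needs no complexity assumption. The {\em extension complexity} of a polytope is the
least number of facets of a polytope which projects onto it. It is a lower bound on the numbers of
both vertices and facets.

\begin{corollary}\label{faces}
In each of these families, every rational polytope is affinely isomorphic to a face of some member.
Moreover, for some $\epsilon>0$, infinitely many members have extension complexity at least
$2^{N^\epsilon}$, where for arrays $N:=2n+L$.
\end{corollary}

\begin{proof}
By scaling, translating and adding slack variables, a nonempty rational polytope can be brought to the form
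$\{z\geq0:Cz=c\}$ with $C$, $c$ and all vertices integral. Let $u$ be an integer upper bound on its
coordinates. Add variables $\bar z_j$ with $z_j+\bar z_j=u$. Further equations of the same form produce
any number of copies of $z_j$ and $\bar z_j$. Replace each term $C_{i,j}z_j$ by a sum of $|C_{i,j}|$ copies
of $z_j$ or of $\bar z_j$, according to its sign, and adjust $c_i$. This gives a system whose polytope
is affinely isomorphic to the given one.

Next, for every $t$ there is a graph on $t$ vertices whose stable set polytope has extension
complexity $2^{\Omega(\sqrt t)}$, see \cite{FMPTW}. Adding slack variables to the inequalities $z_v\leq1$ for
vertices and $z_u+z_v\leq1$ for edges gives a system of size $O(t^2)$. Now apply Theorem \ref{universal},
and note that extension complexity cannot increase when passing to a face.
\end{proof}

In contrast, Onn \cite{OnnE} proved that $\cH^2_N$ has only $O(N^2)$ vertices, each with at most two
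distinct degrees, and remarked that the hypergraph versions are harder to study. The closest earlier
hardness results concern {\em prescribed} sums. It is NP-complete to decide if there is a $(0,1)$-array
with given plane sums \cite{BDG}, or a $3$-graph with given degrees \cite{DLMO}, so optimization with a
different function at each plane or vertex is hard. The universality theorem of De Loera and Onn
\cite{DO} for three-way transportation polytopes, on which the statement of Theorem \ref{universal} is
modeled, concerns prescribed sums as well. These results do not carry over to the uniform setting.
A common function can forbid a value, but it does not say how many planes should take each permitted
value, and the optimum is free to use just a few cheap ones. This matters, since hypergraph
realizability is tractable for a bounded number of distinct degrees \cite{BM}. Our main step, Lemma
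\ref{forcing}, shows that common functions can nevertheless force the exact multiplicities of polynomially
many different sums.

We borrow three known devices: the necessity part of the Gale--Ryser criterion \cite{Rys}; weights
which certify that a set of cells or edges is extremal, as in \cite{DLMO,Liu,OnnH}; and the cone
over a $3$-graph from \cite{DLMO}. We leave open the case of $3$-graphs with an unprescribed number of
edges, and that of arrays with a fixed number of layers. We also do not prove strong NP-hardness,
although by the bound on the coefficients of $\phi$, a pseudo-polynomial algorithm for any of the problems
in Theorems \ref{arrays} and \ref{hypergraphs} would solve every problem in NP in quasi-polynomial time.

\section{Forcing the row and column sums}

Let $\mathcal X$ be a set of arrays of a given format, or of $k$-graphs on a given vertex set. A
{\em chain} on $\mathcal X$ is a sequence $\phi_1,\dots,\phi_a$ of affine functions of the enumerator,
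with integer coefficients, such that each $\phi_i$ is nonnegative on all members of $\mathcal X$ on which
$\phi_1,\dots,\phi_{i-1}$ vanish. The chain {\em selects} the members on which all of its functions vanish.

\begin{lemma}\label{chain}
If $\phi_1,\dots,\phi_a$ is a chain and $K$ is an integer with $|\phi_i|\leq K$ on $\mathcal X$ for all $i$, then
$\phi:=\sum_i(K+1)^{a-i}\phi_i$ is nonnegative on $\mathcal X$ and vanishes exactly on the selected members.
\end{lemma}

\begin{proof}
If $\phi_i$ is the first function which does not vanish on a given member, then it contributes at least
$(K+1)^{a-i}$. The later ones contribute at least $1-(K+1)^{a-i}$ in total.
\end{proof}

When building a chain we say that we {\em impose} $\phi=0$ to mean that $\phi$ is appended to it. From
that point on we only look at members on which $\phi$ vanishes.

\vskip.2cm
Fix positive integers $d$ and $\kappa$. The value $\kappa=1$ suffices for arrays, and other values
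will provide divisibility properties in Section \ref{sec:hyper}. Let $T:=2^{d+1}-1$ and call the elements
of $[T]$ {\em types}. The {\em height} $\eta(t)$ of a type $t$ is the exponent of $2$ in $t$. Put
$$I_t^-:=\{s:t-2^{\eta(t)}<s<t\}\ ,\quad I_t^+:=\{s:t<s<t+2^{\eta(t)}\}\ ,\quad I_t:=I_t^-\cup\{t\}\cup I_t^+\ .$$
So the types are the nodes of a complete binary tree, numbered from left to right, and $I_t^-$ and $I_t^+$
are the two subtrees below $t$. The multiplicities which we will force are $p_t:=\kappa4^{\eta(t)}$. Let
$P_t:=p_1+\cdots+p_t$, with $P_0=0$, and let $n:=P_T$. Note that
\begin{equation}\label{subtree}
\sum_{s\in I_t}p_s\ =\ \kappa\sum_{i=0}^{\eta(t)}2^{\eta(t)-i}4^i\ <\ 2p_t\ .
\end{equation}
Let $M:=4n16^{d+1}$, and give each type $s$ the {\em charge} $\gamma_s:=M^2+M\alpha_s+\beta_s$, where
$$\alpha_s:=\sum\{16^{\eta(t)}:s\in I_t^-\}\ ,\qquad \beta_s:=\sum\{16^{\eta(t)}:s\in I_t^+\}\ .$$
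A type has at most one ancestor of each height. Hence $\alpha_s+\beta_s\leq M/(4n)$, and
\begin{equation}\label{charge}
M^2\ \leq\ \gamma_s\ \leq\ \Big(1+\frac1{4n}\Big)M^2\ .
\end{equation}

\begin{lemma}\label{forcing}
Let $\Delta\geq0$ and $G>2n\Delta$ be integers, and let $L:=4nM^2G-1$. Suppose that the integers
$\hat r_t,\hat c_t$ satisfy
\begin{equation}\label{targets}
|\hat r_t-L(n-P_t)-G\gamma_t|\leq\Delta\ ,\qquad |\hat c_t-LP_{t-1}-G\gamma_t|\leq\Delta\ ,\qquad t\in[T]\ .
\end{equation}
Then there is an explicit chain on $\{0,1\}^{n\times n\times L}$, of length $2d+3$ and with coefficients
polynomially bounded in $n$, which selects exactly the arrays having $p_t$ rows of sum $\hat r_t$ and $p_t$
columns of sum $\hat c_t$ for all $t\in[T]$.
\end{lemma}

Before the proof, here is a small case which shows why the charges are needed.

\begin{example}
Let $d=\kappa=1$, so that $p=(1,4,1)$ and $n=6$. Without charges, the permitted sums would be
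$\hat r=(5L,L,0)$ and $\hat c=(0,L,5L)$. Take all layers equal to the complement of the identity
matrix, or all equal to the identity, or all equal to zero. The resulting row and column multiplicities are
$$(6,0,0\,;\,0,0,6)\ ,\qquad(0,6,0\,;\,0,6,0)\ ,\qquad(0,0,6\,;\,6,0,0)\ .$$
The desired vector $(1,4,1\,;\,1,4,1)$ is a convex combination of these, so no linear function singles
it out. With charges, the rows and the columns must carry the same total charge. Since $\alpha=(16,0,0)$
and $\beta=(0,0,16)$, this excludes the first and third vectors. For larger $d$ the balance of charge only
gives approximate information on the top of the tree. The proof makes this information exact, and then
recovers a separate balance for each subtree.
\end{example}

\begin{proof}[Proof of Lemma \ref{forcing}]
By \eqref{charge} we have $0<G\gamma_t\pm\Delta<L$. So the $\hat r_t$ are distinct, the $\hat c_t$ are
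distinct, and all lie strictly between $0$ and $nL$. We first impose that the number of rows whose sum is
not among the $\hat r_t$, plus the number of columns whose sum is not among the $\hat c_t$, is zero.

Let $x_t$ be the number of rows of sum $\hat r_t$ and $y_t$ the number of columns of sum $\hat c_t$.
These are coordinates of the enumerator. Put $X_t:=x_1+\cdots+x_t$ and $Y_t:=y_1+\cdots+y_t$, so that
$X_T=Y_T=n$. For $0\leq s,t\leq T$ define
$$S(s,t):=\sum_{i\leq s}P_ix_i+\sum_{j\leq t}P_{j-1}y_j-X_sY_t\ ,\qquad
Q(s,t):=\sum_{j\leq t}\gamma_jy_j-\sum_{i\leq s}\gamma_ix_i\ .$$
A one in a row counted by $X_s$ lies either in a column counted by $Y_t$ or in one of the other $n-Y_t$
columns. Therefore
$$\sum_{j\leq t}\hat c_jy_j+LX_s(n-Y_t)-\sum_{i\leq s}\hat r_ix_i\ \geq\ 0\ ,$$
with equality for $s=t=T$. By \eqref{targets}, the left side differs from $LS(s,t)+GQ(s,t)$ by at most
$2n\Delta<G$. Since $S$ and $Q$ are integers and $G|Q(s,t)|+G\leq(2nM^2+1)G\leq L$, we obtain
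\begin{equation}\label{cuts}
S(s,t)\geq0\ ,\qquad S(s,t)=0\ \Longrightarrow\ Q(s,t)\geq0\ ,\qquad Q(T,T)=0\ .
\end{equation}
Also, $\sum_{i\leq s}\alpha_i(y_i-x_i)$ and $\sum_{i\leq s}\beta_i(y_i-x_i)$ have absolute value at most
$M/4$. Reading $Q(s,s)$ in base $M$ we therefore find that
\begin{equation}\label{digits}
Q(s,s)=0\ \Longrightarrow\ Y_s-X_s=\sum_{i\leq s}\alpha_i(y_i-x_i)=\sum_{i\leq s}\beta_i(y_i-x_i)=0\ .
\end{equation}

The function $S(s,t)$ is not affine in $x,y$, but $F(s,t):=S(s,t)+(X_s-P_s)(Y_t-P_t)$ is. So for each
type $t$ we have the affine functions
$$\Phi_t:=F(t-1,t-1)+F(t-1,t)+F(t,t)\ ,\qquad\Psi_t:=Q(t-1,t-1)+Q(t,t)\ .$$
They vanish at $x=y=p$, because $\sum_{i\leq t}(P_i+P_{i-1})p_i=P_t^2$. Call $s\in\{0,\dots,T\}$
{\em settled} if $X_s=Y_s=P_s$ and $Q(s,s)=0$. Clearly $0$ is settled, and so is $T$ by \eqref{cuts}.

\vskip.2cm\noindent{\em Claim. Let $t$ be a type of height $\eta$, and suppose that $t-2^\eta$ and $t+2^\eta-1$
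are settled. Then $\Phi_t\geq0$. If $\Phi_t=0$ then $\Psi_t\geq0$. If $\Phi_t=\Psi_t=0$ then $t-1$ and $t$ are settled.}

\vskip.2cm
By the assumption, \eqref{subtree} and \eqref{digits}, we have
$$\sum_{s\in I_t}x_s=\sum_{s\in I_t}y_s<2p_t\ ,\qquad
\sum_{s\in I_t}\alpha_s(x_s-y_s)=\sum_{s\in I_t}\beta_s(x_s-y_s)=0\ .$$
For $s\in I_t$ we can write $\alpha_s=\alpha_t+16^\eta(\chi_s+\varepsilon_s)$, where $\chi$ is the
indicator of $I_t^-$, and $0\leq\varepsilon_s\leq1/15$ accounts for the ancestors of $s$ below $t$.
Hence, with $E:=2p_t/15$,
$$|X_{t-1}-Y_{t-1}|=\Big|\sum_{s\in I_t^-}(x_s-y_s)\Big|=\Big|\sum_{s\in I_t}\varepsilon_s(x_s-y_s)\Big|\leq E\ .$$
The same argument with $\beta$ and $I_t^+$ gives $|X_t-Y_t|\leq E$. Now put
$$u:=X_{t-1}-P_{t-1}\ ,\quad u':=Y_{t-1}-P_{t-1}\ ,\quad v:=Y_t-P_t\ ,\quad v':=X_t-P_t\ ,\quad w:=|u|+|v|\ ,$$
so that $|u-u'|\leq E$ and $|v-v'|\leq E$. With $S_1:=S(t-1,t-1)$, $S_2:=S(t-1,t)$, $S_3:=S(t,t)$ we have
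$\Phi_t=(S_1+S_2+S_3)+(uu'+uv+vv')$. The second part satisfies
$$uu'+uv+vv'\ \geq\ u^2-|uv|+v^2-Ew\ \geq\ \tfrac14w^2-Ew\ .$$
For the first part, the definition of $S$ gives $S_1-S_2=uy_t$ and $S_2-S_3=vx_t$. Both
$y_t=p_t+v-u'$ and $x_t=p_t+v'-u$ are nonnegative and at least $p_t-w-E$. Since $S_1,S_2,S_3\geq0$,
$$S_1+S_2+S_3\ \geq\ \max\{|u|y_t,|v|x_t\}\ \geq\ \tfrac14(|u|y_t+|v|x_t)\ \geq\ \tfrac14w(p_t-w-E)\ .$$
Adding the two estimates, the quadratic terms cancel, and
$$\Phi_t\ \geq\ \tfrac14w(p_t-5E)\ =\ \tfrac1{12}wp_t\ \geq\ 0\ .$$
If $\Phi_t=0$ then $u=v=0$, and hence $S_1=S_2=S_3=0$. By \eqref{cuts} both terms of $\Psi_t$ are then
nonnegative. If $\Psi_t=0$ as well then both vanish, so $X_{t-1}=Y_{t-1}$ and $X_t=Y_t$ by
\eqref{digits}. Together with $u=v=0$ this shows that $t-1$ and $t$ are settled, proving the claim.

\vskip.2cm
We complete the chain as follows. For $\eta=d,d-1,\dots,0$ in turn, impose first
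$\sum_{\eta(t)=\eta}\Phi_t=0$ and then $\sum_{\eta(t)=\eta}\Psi_t=0$. Assume inductively that $s-1$ and
$s$ are settled for all types $s$ of height greater than $\eta$. If $t$ has height $\eta$, then each
of $t\pm2^\eta$ is $0$, $T+1$, or such a type, so the claim applies to $t$. Thus both functions may be
appended, and afterwards $t-1$ and $t$ are settled. In the end all of $0,\dots,T$ are settled, so
$x=y=p$. Conversely, all functions of the chain vanish when $x=y=p$.
\end{proof}

\section{Proof for arrays}\label{sec:arrays}

With the rows and columns under control, we encode the variables of a system as multiplicities of layers.

\begin{proof}[Proof of Theorem \ref{universal} for $\cA_{n,n,L}$]
Adding the equation $0=0$, we may assume that row $\mu$ of $B$ is zero and $b_\mu=0$. Let
$\bar b:=\sum_ib_i$. Every nonnegative solution of $Bz=b$ has $\sum_jz_j\leq\bar b$. Let $d$ be the least
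integer with $2^d>(q+1)\mu$, let $\kappa$ be any fixed positive integer, and keep the notation of the
previous section. Then $T$, $n$ and $M$ are polynomial in $\nu$.

\vskip.2cm\noindent{\em The weights.}
Let $u_1<\cdots<u_{2^d-1}$ consist of $1,\dots,\mu$, of the numbers $j\mu+i$ with $B_{i,j}=1$, and of as
many consecutive integers following $(q+1)\mu$ as are needed. So for $i\in[\mu]$ and $j\in[q]$, the
number $j\mu+i$ is on this list if and only if $B_{i,j}=1$. Define $w_1<\cdots<w_T$ by
$$w_{2e-1}:=2u_e\ ,\quad w_{2e}:=2u_e+1\quad(1\leq e<2^d)\ ,\qquad w_T:=2w_{T-1}\ .$$
Say that row or column $i\in[n]$ has type $t$ if $P_{t-1}<i\leq P_t$. There are exactly $\kappa$ columns of
each odd type. A cell with row type $s$ and column type $t$ gets the {\em weight} $w_t-w_s$. We identify
a $(0,1)$-matrix with its set of ones, and its weight is the total weight of this set. Let $W(\theta)$ be the
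set of cells of weight at least $\theta$, and put
$$V_0:=W(1)\ ,\qquad V_j:=W(2j\mu)\quad(j\in[q])\ ,\qquad C_s:=W(w_T-w_s)\quad(s\in[T-1])\ .$$
Thus $V_0$ consists of the cells whose row type is less than their column type. All cells outside the
columns of type $T$ have weight less than $w_T-w_{T-1}$, so $C_s$ consists of the cells of row type at
most $s$ and column type $T$. As $B$ has no zero column, each of $1,2\mu,4\mu,\dots,2q\mu$ is the weight of
some cell outside the columns of type $T$. So we have strict inclusions
$$V_0\supset V_1\supset\cdots\supset V_q\supset C_{T-1}\supset\cdots\supset C_1\supset\emptyset\ .$$

Let $J:=[T-1]\setminus\{1,3,\dots,2\mu-1\}$. A matrix is {\em admissible} if it is one of $V_0,\dots,V_q$,
or $C_s$ with $s\in J$, or the zero matrix, or an {\em augmented} matrix, which is $V_0$ together with
$\kappa$ cells of weight zero. An {\em admissible sum} is the number of ones in an admissible matrix.
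Let $\omega(s)$ be the largest weight of a matrix with $s$ ones, that is, the sum of the $s$ largest cell
weights. If $s$ is an admissible sum, then a matrix with $s$ ones has weight $\omega(s)$ if and only if it is admissible.

\vskip.2cm\noindent{\em The row and column sums.}
For an $n\times n$ matrix $V$, let $\delta_t(V)$ be the average sum of its rows of type $t$ minus the
average sum of its columns of type $t$. Define $\lambda(V)\in\mathbb{R}^{T-1}$ by
$$\lambda_t:=(\delta_t-\delta_{t+1})/\kappa\quad(t\leq T-2)\ ,\qquad\lambda_{T-1}:=\delta_{T-1}/\kappa\ .$$
Both $\delta$ and $\lambda$ are linear in $V$. Since $\sum_tp_t\delta_t=0$, we can recover $\delta$ from $\lambda$ by
\begin{equation}\label{recover}
\delta_t=\kappa\sum_{s=t}^{T-1}\lambda_s\quad(t<T)\ ,\qquad\delta_T=-\sum_{t<T}\frac{p_t}{\kappa}\,\delta_t\ .
\end{equation}
Cells of weight zero have equal row and column types and do not affect $\delta$ or $\lambda$. The vector
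$\lambda(C_s)$ is the unit vector ${\bf1}_s$. Each $\lambda(V_j)$ is integral, with entries of absolute
value at most $2n$. Moreover,
\begin{equation}\label{encode}
\lambda_{2\mu-1}(V_0)=(p_{2\mu-1}+p_{2\mu})/\kappa\neq0\ ,\qquad\lambda_{2i-1}(V_j)=B_{i,j}\quad(i\in[\mu],\ j\in[q])\ .
\end{equation}
For the last equation, note that $w_{2i-1}=2i$ and $w_{2i}=2i+1$. All cells in the columns of these two
types have weight less than $2\mu$, so these columns of $V_j$ are zero. A row of $V_j$ of type $2i-1$ exceeds
one of type $2i$ exactly in the columns whose type $t$ has $w_t=2(j\mu+i)$, and there are $\kappa B_{i,j}$ of these.

Define $\lambda^*$ by $\lambda^*_{2i-1}:=b_i$ for $i\in[\mu]$ and $\lambda^*_s:=2n\bar b$ for $s\in J$, and
obtain $\delta^*$ from it by \eqref{recover}. Put $R:=(1+4nT)\bar b$ and $\Delta:=nR+\max_t|\delta^*_t|$.
Let $G>2n\Delta$ be any multiple of $\kappa$ which is polynomially bounded in $\nu$, let $L:=4nM^2G-1$, and set
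\begin{equation}\label{sums}
\hat r_t:=(L-R)(n-P_t)+G\gamma_t+\delta^*_t\ ,\qquad\hat c_t:=(L-R)P_{t-1}+G\gamma_t\ .
\end{equation}
These satisfy \eqref{targets}, and $\hat r-\hat c=(L-R)\delta(V_0)+\delta^*$. In particular
$\sum_tp_t\hat r_t=\sum_tp_t\hat c_t$, and we denote this number by $m_0$. For later use, note that all
$\hat r_t$, all $\hat c_t$ and all admissible sums are multiples of $\kappa$.

\vskip.2cm\noindent{\em The chain.}
Start with the chain of Lemma \ref{forcing}. After a permutation of rows and of columns, which does not
change the enumerator, a selected array $A$ has sum $\hat r_t$ in each row of type $t$ and sum $\hat c_t$
in each column of type $t$. Next impose that the number of layers whose sum is not admissible is zero.
The total weight of the layers is the constant $\sum_tp_tw_t(\hat c_t-\hat r_t)$, and therefore
$$\sum_{l=1}^L\omega(s_l(A))-\sum_{t=1}^Tp_tw_t(\hat c_t-\hat r_t)\ \geq\ 0\ .$$
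The left side is an affine function of the enumerator, and we impose that it is zero. The resulting
chain selects exactly those arrays which, after permuting rows and columns, have the row and column
sums just described and only admissible layers. Call these arrays {\em good}.

\vskip.2cm\noindent{\em From good arrays to solutions.}
In a good array, let $z_j$ count the layers equal to $V_j$ for $j\in[q]$, let $\zeta_s$ count those equal to
$C_s$, and let $z_0$ count those which are augmented or equal to $V_0$. Applying $\lambda$ to the sum of the layers gives
$$(z_0-L+R)\lambda(V_0)+\sum_{j=1}^qz_j\lambda(V_j)+\sum_{s\in J}\zeta_s{\bf1}_s\ =\ \lambda^*\ .$$
By \eqref{encode}, coordinate $2\mu-1$ gives $z_0=L-R$. The coordinates $2i-1$ with $i\in[\mu]$ then give $Bz=b$ for
$z=(z_1,\dots,z_q)$, and the remaining coordinates give
\begin{equation}\label{zeta}
\zeta_s=2n\bar b-\sum_{j=1}^qz_j\lambda_s(V_j)\ ,\qquad s\in J\ .
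\end{equation}
The number of zero layers is $R-\sum_{j=1}^qz_j-\sum_s\zeta_s$, and the number of augmented layers is
determined by the linear equation saying that the array has $m_0$ ones. So the enumerator equals
$\pi(z)$, for an affine map $\pi$ which does not depend on the array. This map is injective, since
$z_1,\dots,z_q$ are among the coordinates of the enumerator.

\vskip.2cm\noindent{\em From solutions to good arrays.}
Let $z\in\Z_+^q$ satisfy $Bz=b$, and define $\zeta$ by \eqref{zeta}. Each $\zeta_s$ is an integer between
$0$ and $4n\bar b$, so $\sum_jz_j+\sum_s\zeta_s\leq R$. Take $z_j$ layers $V_j$ and $\zeta_s$ layers $C_s$,
add zero layers until there are $R$ layers, and then add $L-R$ layers $V_0$. In this array, rows of the same
type have the same sum, and so do columns. By \eqref{recover}, \eqref{encode} and \eqref{zeta}, the row
sum of type $t$ minus the column sum of type $t$ is $\hat r_t-\hat c_t$. So the two fall short of $\hat r_t$
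and $\hat c_t$ by the same amount $a_t$. By \eqref{sums} we have $0\leq G\gamma_t-nR\leq a_t\leq G\gamma_t$.

Split the $p_t$ cells $(i,i)$ of type $t$ into groups of $\kappa$, and add each group to $a_t$ of the
layers $V_0$, using no layer twice. This requires at most $2nM^2G\leq L-R$ layers in total, so it can be done. The
result is a good array with enumerator $\pi(z)$.

\vskip.2cm
So the convex hull of the selected enumerators is $\pi(P(B,b))$. The number $L$ is polynomial in $\nu$. The
chain has length $O(\log\nu)$, and its coefficients are polynomially bounded and computable in polynomial
time. Lemma \ref{chain}, with a polynomial $K$, now gives the required function $\phi$.
\end{proof}

\section{Proof for hypergraphs}\label{sec:hyper}

In a hypergraph, even the numbers of vertices which act as rows, columns and layers have to be forced.
We do this using the leading term $M^2$ of the charges.

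\vskip.2cm
Fix $k\geq3$ and carry out the construction of Section \ref{sec:arrays} with $\kappa:=2k$. Put
$\Gamma:=GM^2$, so that $L=4n\Gamma-1$. We write $O^*(1)$ for a quantity whose absolute value is
bounded by a polynomial in $\nu$ which does not depend on $G$. Only finitely many such bounds are
used. So by taking for $G$ a sufficiently large fixed polynomial in $\nu$, we may assume that each of
them is less than $\Gamma/4$. Let
$$\sigma:=\sum_tp_t(n-P_t)=\sum_tp_tP_{t-1}\leq\binom n2$$
be the number of ones in $V_0$. By \eqref{charge} and \eqref{sums} we have $m_0\leq L\sigma+(n+\frac14)\Gamma$.

\begin{proof}[Proof of Theorem \ref{universal} for $\cH^3_{N,m}$]
Define
$$a:=n^2+1\ ,\quad N:=a+n+L\ ,\quad m:=\binom{a+n}3+L\binom a2+m_0\ ,\quad D:=\binom{a+n-1}2\ .$$
To an array $A\in\{0,1\}^{n\times n\times L}$ with $m_0$ ones we associate a $3$-graph $H(A)$ with
$N$ vertices and $m$ edges. Its vertex set is $X\uplus Y\uplus Z$, where $X$ consists of the $n$ rows and
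$a-n$ {\em padding} vertices, $Y$ consists of the columns, and $Z$ of the layers. Its edges are all triples in
$X\cup Y$, all triples with two vertices in $X$ and one in $Z$, and the triples $\{i,j,l\}$ with
$A^l_{i,j}=1$. If $A$ is good, then all degrees of $H(A)$ are on the following list, where $t\in[T]$ and $s$ is an admissible sum,
\begin{equation}\label{list}
\underbrace{D+L(a-1)}_{\rm padding}\ ,\qquad\underbrace{D+L(a-1)+\hat r_t}_{\rm row}\ ,\qquad
\underbrace{D+\hat c_t}_{\rm column}\ ,\qquad\underbrace{\tbinom a2+s}_{\rm layer}\ .
\end{equation}
These numbers are distinct, since $\Gamma/2\leq\hat r_t,\hat c_t<nL$ and the layer degrees are $O^*(1)$.

We now build a chain on the $3$-graphs with $N$ vertices and $m$ edges. First impose that the number
of vertices whose degree is not on the list is zero. The degree $d_v$ of a vertex then tells its role,
and for a row or column vertex also its type. Let $X$ be the set of padding and row vertices, $Y$ the set of
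column vertices, and $Z$ the set of the rest.

Every degree in $X\cup Y$ is at least $\Gamma/2$, so $|X\cup Y|\leq6m/\Gamma=O^*(1)$. Hence all but
$O^*(1)$ edges have at most two vertices in $X\cup Y$, and
\begin{equation}\label{budget}
\sum_{v\in X\cup Y}d_v\ \leq\ 2m+O^*(1)\ \leq\ L\big(a(a-1)+2\sigma\big)+\big(2n+\tfrac12\big)\Gamma+O^*(1)\ .
\end{equation}
The right side is less than $L(a(a-1)+2\sigma+1)\leq L(a+1)(a-1)$, while each vertex of $X$ has degree
at least $L(a-1)$. So $|X|\leq a$, and we impose $a-|X|=0$.

Every edge $e$ satisfies $|e\cap X|\leq1+\binom{|e\cap X|}2$. Summing over the edges,
$$\sum_{v\in X}d_v\ \leq\ m+(N-2)\binom a2\ \leq\ L\big(a(a-1)+\sigma\big)+\big(n+\tfrac14\big)\Gamma+O^*(1)\ .$$
Let $x_t$ be the number of row vertices of type $t$, and put $x:=\sum_tx_t$ and $\xi:=\sum_tx_t(n-P_t)$.
By \eqref{charge} and \eqref{targets},
\begin{equation}\label{lower}
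\sum_{v\in X}d_v\ \geq\ L\big(a(a-1)+\xi\big)+x\Gamma-O^*(1)\ .
\end{equation}
Thus $L(\xi-\sigma)+\Gamma(x-n)<\Gamma$. Since $L\geq(n+1)\Gamma$, it follows that $\xi\leq\sigma$, and
that $x\leq n$ if $\xi=\sigma$. We impose $\sigma-\xi=0$ and then $n-x=0$.

Similarly, let $y_t$ be the number of column vertices of type $t$, and put $\xi':=\sum_ty_tP_{t-1}$.
The degrees in $Y$ add up to at least $L\xi'+|Y|\Gamma-O^*(1)$. With \eqref{budget} and \eqref{lower} this
gives $L(\xi'-\sigma)+\Gamma(|Y|-n)<\Gamma$. So we may impose $\sigma-\xi'=0$ and then $n-|Y|=0$.

We now have $|X|=a$, $|Y|=n$, $|Z|=L$, and exactly $n$ row vertices. Give the vertices of $X,Y,Z$ the
weights $2,1,-3$, respectively. The triples of positive weight are those inside $X\cup Y$ and those with two
vertices in $X$ and one in $Z$. The triples of weight zero are those with one vertex in each part. The
total weight $\Omega$ of the positive triples depends only on $a,n,L$, and
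$$\Omega-2\sum_{v\in X}d_v-\sum_{v\in Y}d_v+3\sum_{v\in Z}d_v\ \geq\ 0\ ,$$
with equality exactly when all positive triples and no negative triples are edges. We impose equality.
The positive triples account for the entire degree of a padding vertex. So, up to the names of the vertices,
the $3$-graph is $H(A)$ for some $n\times n\times L$ array $A$.

By \eqref{list}, each coordinate of the enumerator of $A$ is zero or a fixed coordinate of the enumerator of
$H(A)$. So we may append the chain of Section \ref{sec:arrays}, after which $A$ is good. Conversely, all
functions of the chain vanish on $H(A)$ when $A$ is good. For good $A$, the enumerator of $H(A)$ arises
from that of $A$ by renaming coordinates and adding or deleting constant ones. Hence the convex hull of the selected
enumerators is affinely isomorphic to $P(B,b)$. We have added a constant number of functions with
polynomially bounded coefficients, so Lemma \ref{chain} applies as before.
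\end{proof}

\begin{proof}[Proof of Theorem \ref{universal} for $k\geq4$]
Keep the notation of the last proof. Since $2k$ divides $n$, it divides $a-1$ and $a+n-1$, and also
$N=n^2+n+4n\Gamma$. Consequently all numbers in \eqref{list} are multiples of $k$, and
$\binom{N-1}2\equiv1\pmod k$. Let $m':=\binom N3-m$. As $m/N=O^*(1)$, we have $m'>\binom N2$ for our large $G$.

Consider all $k$-graphs on $N+k-3$ vertices, with any number of edges. Call a vertex an {\em apex} if
its degree is $m'$, and {\em ordinary} if its degree is $\binom{N-1}2$ minus a number in \eqref{list}.
No vertex is both. Impose that the number of vertices which are neither is zero.

The sum of all degrees is a multiple of $k$, every ordinary degree is $1$ modulo $k$, and $k$ does not
divide $N+k-3$. So there is an apex, and hence there are at least $m'$ edges. Impose
$\sum_vd_v-km'=0$. Now every apex lies in every edge. With $k-2$ or more apexes there could be at most
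$\binom{N-1}2<m'$ edges. So there are at most $k-3$ apexes, and we impose that there are exactly $k-3$.

Delete the apexes from the vertex set and from every edge, and take the complement of the resulting
$3$-graph. Up to the names of the vertices, this is a bijection onto the $3$-graphs with $N$ vertices,
$m$ edges, and all degrees in \eqref{list}. On enumerators it only renames the nonconstant coordinates.
Appending the chain of the last proof and applying Lemma \ref{chain} gives the theorem for $\cH^k_{N+k-3}$.
All selected $k$-graphs have $m'$ edges, so the same function $\phi$ also gives it for $\cH^k_{N+k-3,m'}$.
\end{proof}

\end{document}
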